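# INVERSE THEOREMS FOR THE RATE OF CONVERGENCE OF KERNEL REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m_n$ be the kernel estimator of $m(x)=E(Y|X=x)$, with a compactly supported, radially nonincreasing kernel that is Lipschitz near zero. Let $\omega(t)$ be the largest $L_p$ distance between $m(X')$ and $m(X'')$, over pairs of copies of $X$ lying within distance $t$ of each other. For every distribution with $E|Y|^p<\infty$, $1\le p<\infty$, and every $0<s<1$, we prove that an $L_p$ risk of order $h_n^s$, along window sizes such as $h_n=bn^{-\alpha}$, forces $\omega(t)=O(t^s)$. When $p\le2$ and both $X$ and $E(Y^2|X)$ are bounded, this condition is necessary and sufficient for the rate $n^{-s/(2s+d)}$ with the usual window size. The distribution of $X$ is otherwise arbitrary.

For $1<s<2$ we take $p\le 2$, a Euclidean kernel smooth near zero, a locally bounded $E(Y^2|X)$, and a design density $f$ locally bounded away from $0$ and $\infty$. The same rate then holds locally if and only if, locally, $m\in B^s_{p,\infty}$ and $\operatorname{div}(f\nabla m)\in B^{s-2}_{p,\infty}$.

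## § 1. Introduction and Results

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $R^d\times R$. Write $F$ for the distribution of $X$ and $m(x)=E(Y|X=x)$. The Nadaraya–Watson estimator with window size $h$ is

$$m_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i,\qquad W_{ni}(x)=\frac{K((X_i-x)/h)}{V_n(x)},\qquad V_n(x)=\sum_{j=1}^nK\Big(\frac{X_j-x}{h}\Big),\tag{1.1}$$

with $0/0=0$. For $1\le p<\infty$ its risk is

$$R_n(h)=\Big(E\int|m_n-m|^p\,dF\Big)^{1/p}.\tag{1.2}$$

The conditions $h_n\to0$ and $nh_n^d\to\infty$ give consistency for every $F$ [1, 2]. Sun [3] posed the inverse problem: what does convergence at one given distribution imply? He studied the necessity of these two conditions.

We consider the inverse problem for rates. The basic direct result is the following (see [2] and [4, Theorem 5.2]; the proof for $s=1$ also covers $s<1$).

**Theorem A.** *Let $K$ be the indicator of the unit ball. Suppose that $X$ and $\operatorname{Var}(Y|X)$ are bounded and that $m$ is Hölder continuous of order $s\le1$. For $p\le2$ and $h_n=bn^{-1/(2s+d)}$,*

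$$R_n(h_n)=O(n^{-s/(2s+d)}).\tag{1.3}$$

Hölder continuity is also the assumption in recent work on singular designs [5]. For $s>1$ one usually assumes that $X$ has a smooth density as well. Which conditions does (1.3) actually require?

For kernel estimators in density estimation and in the white noise model, the answer is a Besov space [6, 7]. There the bias is a convolution, and Besov spaces can be described by averages against Lebesgue measure [8]. In regression the average is taken against $F$. This measure may have atoms and gaps, and the mass of a window may change by an arbitrarily large factor when the window moves slightly. We know of no earlier inverse theorem in this generality.

Throughout, $\|\cdot\|$ is the Euclidean or the maximum norm, and

$$K(x)=k(\|x\|),\quad k\text{ nonincreasing},\quad k(0)=1,\quad k(r)=0\text{ for }r>1,\quad k\text{ Lipschitz near }0.\tag{1.4}$$

This includes the naive, triangular and Epanechnikov kernels. We measure smoothness by

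$$\omega(t)=\sup\big\{(E|m(X')-m(X'')|^p)^{1/p}:\ X'\sim F,\ X''\sim F,\ \|X'-X''\|\le t\text{ a.s.}\big\}.\tag{1.5}$$

A sequence of window sizes is called *regular* if

$$h_n\downarrow0,\qquad h_{n+1}/h_n\to1,\qquad\limsup_n h_{2n}/h_n<1.$$

Every sequence $bn^{-\alpha}$ with $b,\alpha>0$ is regular. A *rate function* is a nondecreasing $\phi:(0,\infty)\to(0,\infty)$ such that $t^{-s}\phi(t)$ is nonincreasing for some $s\in(0,1)$. Examples are $t^s$ and $1/\log(e+1/t)$.

Our first theorem makes no assumption on $F$ or on the noise.

**Theorem 1.** *Let $1\le p<\infty$ and $E|Y|^p<\infty$.*

(i) *For $0<s<1$ there is a constant $C$, depending only on $d,p,s,K$, such that for all $n\ge1$ and $t>0$,*

$$\omega(t)\le C\sup_{h\ge t}\,(t/h)^sR_n(h).$$

(ii) *If $h_n$ is regular, $\phi$ is a rate function and $R_n(h_n)=O(\phi(h_n))$, then $\omega(t)=O(\phi(t))$ as $t\to0$.*

To state the converse, put

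$$v_n(h)^p=E\int\Big\{\Big(\sum_iW_{ni}^2(x)\Big)^{p/2}+|m(x)|^pI_{(V_n(x)=0)}\Big\}dF(x).$$

Suppose $k(1)>0$, so that $K$ is of the type considered in [3], and let $\lambda=nP(\|X-x\|\le h)$. Then the expectation of the integrand is within constant factors of $\min(\lambda,\lambda^{-p/2})+|m(x)|^p(1-\lambda/n)^n$.

**Theorem 2.** *Let $1\le p\le2$ and $E|Y|^p<\infty$. Suppose that $\operatorname{Var}(Y|X)$ is bounded and that*

$$E(|Y-m(X)|\mid X)\ge\sigma_0>0\quad\text{a.s.}\tag{1.6}$$

*Let $h_n$ be regular and $\phi$ a rate function. Then $R_n(h_n)=O(\phi(h_n))$ if and only if*

$$\omega(t)=O(\phi(t))\quad\text{and}\quad v_n(h_n)=O(\phi(h_n)).$$

These two conditions play the same roles for rates as $h_n\to0$ and $nh_n^d\to\infty$ do for consistency. In the setting of Theorem A only the first remains.

**Corollary.** *Let $1\le p\le2$, $0<s<1$ and $h_n=bn^{-1/(2s+d)}$. Suppose that $X$ and $E(Y^2|X)$ are bounded. The following are equivalent:*

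(a) *(1.3) holds;*

(b) *$(\int|m_n-m|^pdF)^{1/p}=O_P(n^{-s/(2s+d)})$;*

(c) *$\omega(t)=O(t^s)$.*

*In $h_n$ and in the rates, $d$ may be replaced by any $d'>0$ such that the support of $F$ can be covered by $O(h^{-d'})$ balls of radius $h$.*

Condition (c) involves neither the kernel nor the choice of norm. Hence such a rate, if attained by one kernel of the class (1.4), is attained by all of them.

For designs comparable to a uniform one, the restriction on the window sizes can be removed.

**Theorem 3.** *Suppose that $F$ has a density which is bounded away from $0$ and $\infty$ on a convex body $\mathcal X$ and vanishes elsewhere. Let $1\le p\le2$ and $0<s<1$, let $E(Y^2|X)$ be bounded, and let (1.6) hold. Then*

$$\inf_{h>0}R_n(h)=O(n^{-s/(2s+d)})$$

*if and only if $\omega(t)=O(t^s)$. This is in turn equivalent to $m\in B^s_{p,\infty}(\mathcal X)$, that is,*

$$\|m(\cdot+z)-m\|_{L_p(\mathcal X\cap(\mathcal X-z))}=O(\|z\|^s).$$

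For $s>1$ the design enters the criterion. One might expect that irregularities of $m$ and of the density could cancel in the bias. Our last theorem shows that they cannot do so to any advantage when $s<2$. Write $\chi_h(z)=h^{-d}\chi(z/h)$.

**Theorem 4.** *Let $\|\cdot\|$ be the Euclidean norm and let $K$ be $C^\infty$ near zero. Suppose that on an open set $U$ the measure $F$ has a density $f$, and that $f$, $1/f$ and $E(Y^2|X=\cdot)$ are locally bounded in $U$. Let $1\le p\le2$, $1<s<2$ and $h_n=bn^{-\alpha}$ with $0<\alpha\le1/(2s+d)$. Then*

$$\Big(E\int_\Gamma|m_n-m|^pdF\Big)^{1/p}=O(h_n^s)\quad\text{for every compact }\Gamma\subset U\tag{1.7}$$

*if and only if both of the following hold.*

(a) *$m\in B^s_{p,\infty}$ locally in $U$. That is, $\nabla m\in L_{p,\mathrm{loc}}(U)$, and $\|\nabla m(\cdot+z)-\nabla m\|_{L_p(\Gamma)}=O(\|z\|^{s-1})$ for every compact $\Gamma\subset U$.*

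(b) *$\operatorname{div}(f\nabla m)\in B^{s-2}_{p,\infty}$ locally in $U$. That is, $\|\chi_h*\operatorname{div}(f\nabla m)\|_{L_p(\Gamma)}=O(h^{s-2})$ for every $\chi\in C_c^\infty(R^d)$ and every compact $\Gamma\subset U$.*

For $d=1$ the criterion says that both $m'$ and $fm'$ have smoothness $s-1$. For $m(x)=x_1$ it requires $f$ to be smooth in $x_1$ and allows it to be rough in the other variables. If the classical rate $n^{-2/(d+4)}$ holds with $h_n=bn^{-1/(d+4)}$, then (a) and (b) hold for every $s\in(1,2)$.

We do not characterize the endpoints $s=1$ and $s=2$. Theorem 1 is false for $s=1$. To see this, let $F$ be uniform on $[0,1]$, let the noise be bounded, and take $m(x)=\sum_j2^{-j}\cos(2^jx)$. This function belongs to the Zygmund class, so $R_n(n^{-1/3})=O(n^{-1/3})$ for $p\le2$. But $\omega(t)=O(t)$ would imply, by Lemma 2 below, that $m$ has bounded variation, whereas $m$ is nowhere differentiable.

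Several tools come from earlier work. Lemma 1 is the covering argument of [1, 2]. The pointwise description of smoothness in Lemma 2 is of Hajłasz type; compare [9]. The iteration over scales is that of Berens and Lorentz [10], and Lemma 7 is a simple form of the local reproducing formula [11]. Comparing averages over neighbouring balls is a known route to regularity for doubling measures [12]. The main new step is Lemma 3, which holds for every measure: a local average may be very irregular for one radius, but it cannot be so for many radii.

We use the following notation. Let $S_{x,r}$ be the closed ball with centre $x$ and radius $r$, and let $\|\cdot\|_p$ be the norm of $L_p(F)$. Put

$$K_{x,r}(u)=K\Big(\frac{u-x}{r}\Big),\quad D_r(x)=\int K_{x,r}\,dF,\quad T_rg(x)=\frac{\int K_{x,r}\,g\,dF}{D_r(x)},\quad B(r)=\|T_rm-m\|_p.$$

Fix $\beta\in(0,1/2]$ such that $k\ge1/2$ and $k$ is Lipschitz on $[0,2\beta]$. Put $\gamma=20\sqrt d$, and fix a finite Borel version of $m$. In Lemmas 1–5, $C$ depends only on $d,p,K$. Elsewhere the constants may depend on the other fixed quantities.

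## § 2. The Proof of Theorems

We begin with two simple lemmas. The points $x,y$ are taken in the support of $F$.

**Lemma 1.** *For $u\in R^d$, $r>0$ and $A\ge1$, we have $\int_{S_{u,Ar}}dF(x)/F(S_{x,r})\le CA^d$.*

*Proof.* Split $S_{u,Ar}$ into at most $CA^d$ Borel sets of diameter at most $r$. Each set contributes at most $1$. ∎

**Lemma 2.** *For every $h>0$ there is a Borel function $G\ge0$ with the following properties. For every $x$ there is a constant $c_x$ with $|m-c_x|\le G$ on $S_{x,4h}$. Moreover, if*

$$G^*(x)=\Big(\frac1{F(S_{x,\beta h})}\int_{S_{x,4h}}G^p\,dF\Big)^{1/p},$$

*then*

$$\|G\|_p+\|G^*\|_p\le C\omega(\gamma h).\tag{2.1}$$

*Proof.* Take the $2^d$ partitions of $R^d$ into cubes of side $20h$ obtained from one another by shifts in $\{0,10h\}^d$. Every ball $S_{x,4h}$ lies in a cube of one of these partitions. On each cube of the $i$th partition, let $g_i$ be the $F$-mean of $m$ over that cube (zero on null cubes). Put $G=\sum_i|m-g_i|$. This gives the first property.

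Draw $X'$ from $F$, and draw $X''$ from $F$ conditioned on the cube containing $X'$. This pair is allowed in (1.5) with $t=\gamma h$. Jensen's inequality therefore gives $\|m-g_i\|_p\le\omega(\gamma h)$. Finally, $\|G^*\|_p\le C\|G\|_p$ by Fubini's theorem and Lemma 1. ∎

For $h\le r\le2h$ we have $D_r(x)\ge F(S_{x,\beta h})/2$. It follows that

$$T_r(|m-m(x)|)(x)\le G(x)+2G^*(x),\qquad B(h)\le C\omega(\gamma h).\tag{2.2}$$

For the next lemma fix $h$ and $x$, and define

$$H_\rho=\rho K_{x,\rho},\qquad P(\rho)=\int H_\rho\,dF,\qquad Q(\rho)=\int H_\rho G^p\,dF.$$

All three are nondecreasing in $\rho$. Since $Q(4h)\le 4h\int_{S_{x,4h}}G^pdF$ and $P(h/2)\ge hF(S_{x,\beta h})/4$,

$$Q(4h)/P(h/2)\le16\,G^*(x)^p.\tag{2.3}$$

**Lemma 3.** *There is $c_1\in(0,\beta/2]$, depending only on $k$, for which the following hold.*

(i) *Let $h\le r\le2h$, $0<a\le1/2$ and $\|y-x\|\le c_1ah$. Let the subscripts $\pm$ denote evaluation at $\rho=re^{\pm a}$, and put $\delta=1-P_-/P_+$. Then*

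$$|T_rm(x)-T_rm(y)|\le(2\delta)^{1-1/p}\Big(\frac{Q_+-Q_-+\delta Q_+}{P_-}\Big)^{1/p}.\tag{2.4}$$

(ii) *Let $c_2=c_1/16$ and $\|y-x\|\le c_2h/N$. Suppose that*

$$h\le r_1<\dots<r_N\le2h,\qquad r_{j+1}-r_j\ge h/(2N).\tag{2.5}$$

*Then*

$$\sum_{j=1}^N|T_{r_j}m(x)-T_{r_j}m(y)|\le32(p+1)\,G^*(x).$$

*Proof.* (i) Let $L\ge1$ be a Lipschitz constant for $k$ on $[0,2\beta]$, and take $c_1=\min(\beta/2,1/(4L))$. We first show that

$$H_-\le rK_{z,r}\le H_+\quad\text{for }z=x,y.\tag{2.6}$$

Put $\rho=\|u-x\|/r$ and $\rho'=\|u-z\|/r$, so that $|\rho-\rho'|\le c_1a$. The claim is that

$$e^{-a}k(e^a\rho)\le k(\rho')\le e^ak(e^{-a}\rho).$$

If $\rho\ge\beta$, then $|\rho'/\rho-1|\le a/2$, and so $e^{-a}\rho\le\rho'\le e^a\rho$. If $\rho<\beta$, then $\rho'\le2\beta$ and $|k(\rho')/k(\rho)-1|\le a/2$, and so $e^{-a}k(\rho)\le k(\rho')\le e^ak(\rho)$. In both cases the claim follows because $k$ is nonincreasing.

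By (2.6), the probability densities $w_z=K_{z,r}/D_r(z)$, $z=x,y$, both lie between $H_-/P_+$ and $H_+/P_-$. Their common lower bound has integral $1-\delta$. Hence

$$\int|w_x-w_y|\,dF\le2\delta,\qquad|w_x-w_y|\le\frac{H_+-H_-+\delta H_-}{P_-}.$$

Both densities vanish outside $S_{x,4h}$, so

$$|T_rm(x)-T_rm(y)|=\Big|\int(w_x-w_y)(m-c_x)\,dF\Big|\le\int|w_x-w_y|\,G\,dF.$$

Hölder's inequality for the measure $|w_x-w_y|\,dF$ now gives (2.4).

(ii) Take $a=1/(16N)$, $P_0=P(h/2)$ and $Q_0=Q(4h)$. We may assume $Q_0>0$. Put $\xi=(Q_+-Q_-)/Q_0$. The right side of (2.4) is at most $2(\xi+\delta)(Q_0/P_-)^{1/p}$. Since $\delta\le p\{1-(P_-/P_+)^{1/p}\}$, we obtain

$$|T_rm(x)-T_rm(y)|\le2Q_0^{1/p}\Big\{\frac{Q_+-Q_-}{Q_0}\,P_0^{-1/p}+p\big(P_-^{-1/p}-P_+^{-1/p}\big)\Big\}.$$

By (2.5), $r_{j+1}/r_j\ge1+1/(4N)\ge e^{2a}$. So the intervals $[r_je^{-a},r_je^a]$ do not overlap, and they lie in $[h/2,4h]$. Both terms in the braces are increments of monotone functions over these intervals. The sum over $j$ is therefore at most $2(1+p)(Q_0/P_0)^{1/p}$. Now use (2.3). ∎

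The next lemma passes from the estimator to $T_r$. Write $e_{n,r}(x)=E|m_n(x)-m(x)|$ for window size $r$. By Jensen's inequality, $\|e_{n,r}\|_p\le R_n(r)$.

**Lemma 4.** (i) *If $nF(S_{x,r})\le1/2$, then $|m(x)|\le2e_{n,r}(x)$.*

(ii) *If $nD_r(x)\ge\lambda$, where $0<\lambda\le1$, then for every $L>0$,*

$$|T_rm(x)-m(x)|\le Le_{n,r}(x)+\frac2{\lambda L}\,T_r(|m-m(x)|)(x).$$

*Proof.* (i) With probability at least $1/2$ the window is empty, and then $m_n(x)=0$.

(ii) Write $D=D_r(x)$ and $V=V_n(x)$, and put

$$Z=\sum_iK_{x,r}(X_i)(m(X_i)-m(x))=V\,E\big(m_n(x)-m(x)\mid X_1,\dots,X_n\big).$$

Then $EZ=nD(T_rm(x)-m(x))$, and

$$E|Z|I_{(V\le LnD)}\le LnD\,e_{n,r}(x).$$

Also $E(V|X_i)\le1+nD\le2nD/\lambda$. Markov's inequality, applied conditionally on $X_i$ to each term of $Z$, gives

$$E|Z|I_{(V>LnD)}\le\frac{2nD}{\lambda L}\,T_r(|m-m(x)|)(x).$$

Add the two bounds and divide by $nD$. ∎

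**Lemma 5.** *Suppose that (2.5) holds, that $0<r_0\le\beta h/2$, and that $n_0\le Mn_j$ for $1\le j\le N$, where $M\ge1$. Then*

$$\omega(c_2h/N)\le20MN\max_{0\le j\le N}R_{n_j}(r_j)+\frac{C_0}N\,\omega(\gamma h),\tag{2.7}$$

*where $C_0$ depends only on $d,p,K$.*

*Proof.* Write $e_j=e_{n_j,r_j}$. Let $\|x-y\|\le c_2h/N$, which is at most $\beta h/2$.

Suppose first that $n_0F(S_{x,\beta h})\le1/2$. Both $S_{x,r_0}$ and $S_{y,r_0}$ lie in $S_{x,\beta h}$. Lemma 4(i) gives

$$|m(x)-m(y)|\le2e_0(x)+2e_0(y).$$

In the opposite case, $n_jD_{r_j}(z)\ge1/(4M)$ for $z=x,y$ and $j\ge1$. Lemma 4(ii) with $L=8MN$, together with (2.2), gives

$$|T_{r_j}m(z)-m(z)|\le8MNe_j(z)+\frac{G(z)+2G^*(z)}N.$$

Insert $T_{r_j}m(x)$ and $T_{r_j}m(y)$ between $m(x)$ and $m(y)$, average over $j$, and apply Lemma 3(ii).

In both cases we obtain

$$|m(x)-m(y)|\le\Phi(x)+\Phi(y),\qquad\Phi=2e_0+8M\sum_{j=1}^Ne_j+\frac CN(G+G^*).$$

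By (1.5), $\omega(c_2h/N)\le2\|\Phi\|_p$. Now (2.7) follows from (2.1). ∎

We shall use the following iteration principle three times.

(I) *Suppose that $u\ge0$ is bounded for $t\ge t_1$, and that for each $t<t_1$ there is $t'\ge2t$ with $u(t)\le C+u(t')/2$. Then $u$ is bounded.*

Indeed, finitely many steps lead from any $t$ to the range $t\ge t_1$. Hence $u\le2C+\sup_{t\ge t_1}u(t)$.

*Proof of Theorem 1.* Put $A=\gamma N/c_2$. Since $s<1$, we can fix $N$ so large that $C_0A^s/N\le1/2$. Given $t$, put $h=Nt/c_2$, so that $\gamma h=At$.

(i) In Lemma 5 take every $n_j=n$, $r_0=\beta h/2$, and $r_j=h(1+(j-1)/N)$ for $j\ge1$. All these radii lie in $[t,At]$. Hence

$$t^{-s}\omega(t)\le20NA^s\sup_{r\ge t}r^{-s}R_n(r)+\tfrac12(At)^{-s}\omega(At).$$

Take the supremum over $t\ge t_0$. The supremum on the left is finite because $\omega\le2\|m\|_p$, so the last term can be absorbed. This gives

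$$t_0^{-s}\omega(t_0)\le40NA^s\sup_{r\ge t_0}r^{-s}R_n(r).$$

(ii) Let $s$ be the exponent belonging to $\phi$. Since $h_n\downarrow0$ and $h_{n+1}/h_n\to1$, for all small $h$ there are indices $n_0,\dots,n_N$ with

$$h_{n_0}\in\Big[\frac{\beta h}4,\frac{\beta h}2\Big],\qquad h_{n_j}\in\Big[h+\frac{2j-2}{2N}h,\ h+\frac{2j-1}{2N}h\Big]\quad(1\le j\le N).$$

The radii $r_j=h_{n_j}$ satisfy (2.5), and the indices tend to infinity as $h\to0$.

There is $\kappa<1$ with $h_{2n}\le\kappa h_n$ for all large $n$. Choose an integer $i$ with $2\kappa^i<\beta/4$. For small $h$ we then have $h_{2^in_j}<h_{n_0}$, and so $n_0\le2^in_j$. Thus Lemma 5 applies with $M=2^i$.

Since $\phi(r_j)\le\phi(At)\le A^s\phi(t)$, we get, for all small $t$,

$$\frac{\omega(t)}{\phi(t)}\le C+\frac12\,\frac{\omega(At)}{\phi(At)}.$$

The assertion follows from (I). ∎

*Proof of Theorem 2.* Put $\varepsilon_i=Y_i-m(X_i)$. Then

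$$m_n(x)-m(x)=\sum_iW_{ni}\varepsilon_i+\sum_iW_{ni}(m(X_i)-m(x))-m(x)I_{(V_n(x)=0)}.\tag{2.8}$$

As $p\le2$ and the conditional variance is bounded, the first and third terms contribute at most $Cv_n(h)$ to the risk.

For the second term, let $Z'$ be the number of $X_2,\dots,X_n$ in $S_{x,\beta h}$. We have

$$W_{n1}(x)\le\frac{2I_{(X_1\in S_{x,h})}}{1+Z'},\qquad E\frac1{1+Z'}\le\frac1{nF(S_{x,\beta h})}.$$

Hence $E\sum_iW_{ni}(x)G^p(X_i)\le2G^*(x)^p$. By Jensen's inequality and Lemma 2, the second term of (2.8) has $p$th absolute moment at most $C(G(x)^p+G^*(x)^p)$. Therefore

$$R_n(h)\le C\omega(\gamma h)+Cv_n(h),$$

which proves sufficiency.

Theorem 1 gives the necessity of the condition on $\omega$. For the condition on $v_n$ we use the Marcinkiewicz–Zygmund inequality and Jensen's inequality. For independent centred integrable $\xi_i$ they give, with an absolute $c>0$,

$$E\Big|\sum\xi_i\Big|\ge cE\Big(\sum\xi_i^2\Big)^{1/2}\ge c\Big(\sum(E|\xi_i|)^2\Big)^{1/2}.$$

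Also $E|\xi+b|\ge E|\xi|/2$ for a centred $\xi$ and any constant $b$.

Condition on $X_1,\dots,X_n$. When $V_n(x)>0$, these facts and (1.6) show that the conditional mean of $|m_n(x)-m(x)|$ is at least $\tfrac12c\sigma_0(\sum_iW_{ni}^2)^{1/2}$. When $V_n(x)=0$, the error equals $|m(x)|$. Thus, with another constant $c>0$,

$$R_n(h)\ge cv_n(h).\tag{2.9}$$

This completes the proof. ∎

**Lemma 6.** *If $E(Y^2|X=u)\le M$ for $F$-almost all $u\in S_{x,h}$, then*

$$E|m_n(x)-T_hm(x)|^2\le\frac{32M}{nD_h(x)}.$$

*Proof.* Write $D=D_h(x)$ and $\tau=T_hm(x)$, so that $\tau^2\le M$. The variables $K_{x,h}(X_i)(Y_i-\tau)$ are centred and have variance at most $4MD$. So the event $V_n(x)\ge nD/2$ contributes at most $16M/(nD)$.

By Chebyshev's inequality the opposite event has probability at most $4/(nD)$. Given $X_1,\dots,X_n$, the conditional mean of $(m_n(x)-\tau)^2$ is always at most $4M$. This contributes another $16M/(nD)$. ∎

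*Proof of the Corollary.* Boundedness of $X$ allows $d'=d$. Lemma 1 gives $\int dF/D_h=O(h^{-d'})$. By Lemma 6,

$$E\|m_n-T_{h_n}m\|_p^2=O\big(1/(nh_n^{d'})\big)=O(h_n^{2s}).$$

So each of (a) and (b) is equivalent to $B(h_n)=O(h_n^s)$. This bound follows from (c) by (2.2). Conversely, (a) implies (c) by Theorem 1. ∎

*Proof of Theorem 3.* By convexity, $\mathcal X\cap S_{x,r}$ has volume at least $c\min(r,1)^d$ for $x\in\mathcal X$.

We first identify the Besov class. Lemma 2 gives $|m(x+z)-m(x)|\le G(x+z)+G(x)$ for $\|z\|\le h$. So $\omega(t)=O(t^s)$ implies the Besov condition. Conversely, let $\|x-y\|\le t\le1$. Average the inequality $|m(x)-m(y)|\le|m(x)-m(u)|+|m(u)-m(y)|$ over $u\in\mathcal X\cap S_{x,t}$. This gives

$$|m(x)-m(y)|\le\Phi(x)+\Phi(y),\qquad\Phi(x)=Ct^{-d}\int_{\mathcal X\cap S_{x,2t}}|m(u)-m(x)|\,du.$$

The Besov condition gives $\|\Phi\|_p=O(t^s)$, and hence $\omega(t)=O(t^s)$.

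Sufficiency for the rate is contained in the Corollary. For necessity we show that one radius is enough for these designs. In Lemma 3(i) take $r=h$. We claim that

$$\sup_{x\in\mathcal X}(P_+-P_-)\le Ca\inf_{x\in\mathcal X}P_-.\tag{2.10}$$

If $\beta h\le\operatorname{diam}\mathcal X$, then $\int(H_+-H_-)\,du\le Cah^{d+1}$ and $P_-\ge ch^{d+1}$. For larger $h$, the Lipschitz property of $k$ gives $H_+-H_-\le Cah$ on $\mathcal X$, while $P_-\ge h/4$. This proves (2.10).

It follows that $\delta\le Ca$. Since $H_\rho(u)$ is symmetric in $x$ and $u$, Fubini's theorem and (2.10) also give

$$\int\frac{Q_+-Q_-}{P_-}\,dF(x)\le Ca\|G\|_p^p.$$

By (2.1) and (2.3), the right side of (2.4) therefore has $L_p(F)$ norm at most $Ca\,\omega(\gamma h)$. Taking $a=t/(c_1h)$, we conclude that

$$\omega(t)\le2B(h)+C(t/h)\,\omega(\gamma h)\qquad(t\le c_1h/2).\tag{2.11}$$

We may assume that $m$ is not a.e. zero. Let $Z$ be the number of sample points in $S_{x,h}$. The integrand defining $v_n(h)^p$ is at least $\min(1,|m(x)|^p)(1+Z)^{-p/2}$. Since $EZ\le Cnh^d$, Jensen's inequality and (2.9) give

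$$R_n(h)\ge c(1+nh^d)^{-1/2}.$$

Put $\tau_n=n^{-1/(2s+d)}$, and choose $h_n$ with $R_n(h_n)\le C\tau_n^s$. The last bound gives $h_n\ge c\tau_n$ for large $n$. Lemma 6 then gives $B(h_n)\le C\tau_n^s$.

Fix a large $N$. For small $t$, let $n$ be the largest integer with $c\tau_n\ge Nt$, and put $h=h_n$. Then $h\ge Nt$ and $B(h)\le C(Nt)^s$. By (2.11),

$$t^{-s}\omega(t)\le CN^s+CN^{s-1}(\gamma h)^{-s}\omega(\gamma h).$$

Choose $N$ so that $CN^{s-1}\le1/2$, and apply (I). ∎

We now turn to Theorem 4. Put

$$\bar K(z)=\int_{\|z\|}^\infty\rho\,k(\rho)\,d\rho.$$

This function is nonnegative, Lipschitz and supported in $S_{0,1}$. It has positive integral, and $\nabla\bar K(z)=-zK(z)$.

**Lemma 7.** *Let $\chi\in C^\infty$ be supported in $S_{0,R}$. There are smooth functions $\eta_j$ supported in $S_{0,R+2}$ such that*

$$\chi=\sum_{j\ge0}\eta_j*\bar K_{2^{-j}}\ \text{ in }C^2,\qquad\|\eta_j\|_{C^2}\le C8^{-j}.$$

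*Proof.* Let $\kappa=\bar K/\int\bar K$. Define $\zeta_0=\chi$ and $\zeta_{j+1}=\zeta_j-\zeta_j*\kappa_{2^{-j}}$. Every $\zeta_j$ is supported in $S_{0,R+2}$, and

$$\|\zeta_{j+1}\|_{C^i}\le\min\big(2\|\zeta_j\|_{C^i},\ C2^{-j}\|\zeta_j\|_{C^{i+1}}\big).$$

Use the second bound in the last four steps and the first bound in all the others. This gives $\|\zeta_j\|_{C^2}\le C2^{-4j}2^j\|\chi\|_{C^6}$. Take $\eta_j=\zeta_j/\int\bar K$ and sum the telescoping series. ∎

*Proof of Theorem 4.* We work on compact sets $\Gamma\subset U$, with $h$ small enough that all the convolutions stay in a compact subset of $U$. Define

$$A_hg=K_h*(gf)-g\,(K_h*f).$$

Then $T_hm-m=A_hm/(K_h*f)$, and the denominator is bounded away from $0$ and $\infty$. We have $(nh_n^d)^{-1/2}=O(h_n^s)$. By Lemma 6, (1.7) is therefore equivalent to $\|A_{h_n}m\|_{L_p(\Gamma)}=O(h_n^s)$ for all $\Gamma$.

For $h_{n+1}\le h\le h_n$, monotonicity of $k$ gives $\int|K_h-K_{h_n}|=O(1/n)=O(h^s)$. Since $m$ and $f$ are locally bounded, (1.7) is equivalent to

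$$\|A_hm\|_{L_p(\Gamma)}=O(h^s)\ \text{ as }h\to0,\quad\text{for every compact }\Gamma\subset U.\tag{2.12}$$

We shall also use the following identity. For a locally integrable vector field $w$, the relation $\nabla\bar K=-zK$ gives

$$h^2\,\bar K_h*\operatorname{div}w\,(x)=\int K_h(z)\,z\cdot w(x+z)\,dz.\tag{2.13}$$

In particular, $A_h\ell=h^2\bar K_h*\operatorname{div}(f\nabla\ell)$ for every affine $\ell$.

*Step 1: (2.12) implies (a).* Choose $\theta\in C_c^\infty(1,2)$ with $\theta\ge0$ and $\int\theta=1$, and put $\psi=\int K_r\,\theta(r)\,dr$. This function is radial, nonnegative and supported in $S_{0,2}$. It is smooth near zero because $K$ is. It is smooth elsewhere by the substitution $r=\|z\|/\rho$. Define $\bar\psi$ from $\psi$ as $\bar K$ was defined from $K$. Then $\bar\psi$ is smooth, is supported in $S_{0,2}$, and satisfies the analogue of (2.13).

Put $g=\psi_h*(mf)/(\psi_h*f)$. Then

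$$g-m=\frac{\int A_{rh}m\;\theta(r)\,dr}{\psi_h*f},\qquad\text{so}\quad\|g-m\|_{L_p(\Gamma)}=O(h^s).\tag{2.14}$$

Write $\langle w\rangle_{x,r}$ for the Lebesgue mean of $|w|$ over $S_{x,r}$. Let $\mathcal E(x,r)=\inf_\ell\langle m-\ell\rangle_{x,r}$, where the infimum is over affine $\ell$.

Fix $x\in\Gamma$ and an affine $\ell$, and put $e=m-\ell$. Then

$$(g-\ell)(\psi_h*f)=\psi_h*(ef)+h^2\bar\psi_h*\operatorname{div}(f\nabla\ell).\tag{2.15}$$

Apply Lemma 7 to $\bar\psi$. By (2.13), the last term of (2.15) equals

$$\sum_{j\ge0}4^j(\eta_j)_h*A_{2^{-j}h}\ell=\sum_{j\ge0}4^j(\eta_j)_h*\big(A_{2^{-j}h}m-A_{2^{-j}h}e\big).$$

The $\eta_j$ are supported in $S_{0,4}$, and $\langle A_re\rangle_{x,5h}\le C\langle e\rangle_{x,6h}$ for $r\le h$. So on $S_{x,h}$ the derivatives of order $i\le2$ of the right side of (2.15) are bounded by

$$Ch^{-i}\big(\langle e\rangle_{x,6h}+\Delta_h(x)\big),\qquad\Delta_h(x)=\sum_{j\ge0}2^{-j}\langle A_{2^{-j}h}m\rangle_{x,5h}.$$

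The derivatives of order $i$ of $1/(\psi_h*f)$ are $O(h^{-i})$. Since $\nabla^2\ell=0$ and $\ell$ is arbitrary, Leibniz's rule yields

$$h^2\sup_{S_{x,h}}|\nabla^2g|\le C\big(\mathcal E(x,6h)+\Delta_h(x)\big).$$

For $t\le h$, approximate $g$ on $S_{x,t}$ by its Taylor polynomial of degree one. This gives

$$\mathcal E(x,t)\le\langle m-g\rangle_{x,t}+C(t/h)^2\big(\mathcal E(x,6h)+\Delta_h(x)\big).$$

Put $\mathcal E(t)=\|\mathcal E(\cdot,t)\|_{L_p(\Gamma)}$. Apply (2.12) and (2.14) on a compact neighbourhood of $\Gamma$. For some $h_0>0$ we obtain

$$\mathcal E(t)\le Ch^s+C(t/h)^2\mathcal E(6h)\qquad(0<t\le h\le h_0).$$

Take $h=Nt$, where $N$ is so large that $CN^{-2}(6N)^s\le1/2$. This is possible because $s<2$. Principle (I), applied to $t^{-s}\mathcal E(t)$ on $(0,6h_0]$, shows that $\mathcal E(t)=O(t^s)$.

Now let $\chi$ be smooth, supported in $S_{0,1}$, and of integral one. Convolution with $\nabla(\chi_t-\chi_{t/2})$ or with $\nabla^2\chi_t$ annihilates affine functions. Hence, on every $\Gamma$,

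$$\|\nabla(\chi_t-\chi_{t/2})*m\|_{L_p(\Gamma)}=O(t^{s-1}),\qquad\|\nabla^2\chi_t*m\|_{L_p(\Gamma)}=O(t^{s-2}).$$

As $s>1$, the first bound can be summed over dyadic scales. It follows that $\nabla m\in L_{p,\mathrm{loc}}(U)$ and

$$\|\nabla m-\nabla\chi_t*m\|_{L_p(\Gamma)}=O(t^{s-1}).$$

Combining this with the second bound at $t=\|z\|$ gives (a).

*Step 2: under (a), (2.12) is equivalent to (b).* Put $\nu=\operatorname{div}(f\nabla m)$. By (2.13),

$$A_hm(x)-h^2\bar K_h*\nu(x)=\int K_h(z)\big\{m(x+z)-m(x)-z\cdot\nabla m(x+z)\big\}f(x+z)\,dz.$$

By (a) and Minkowski's inequality, the right side has $L_p(\Gamma)$ norm $O(h^s)$. So (2.12) is equivalent to

$$\|\bar K_h*\nu\|_{L_p(\Gamma)}=O(h^{s-2})\quad\text{for every compact }\Gamma\subset U.\tag{2.16}$$

Suppose that (2.16) holds. For any $\chi\in C_c^\infty$, Lemma 7 gives

$$\|\chi_h*\nu\|_{L_p(\Gamma)}\le C\sum_{j\ge0}8^{-j}(2^{-j}h)^{s-2}=O(h^{s-2}),$$

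which is (b).

Conversely, assume (b) and take $\chi\in C_c^\infty$ of integral one. The function $\bar K_h*\nu$ is locally in $L_p$, so its convolutions with $\chi_t*\chi_t$ converge to it as $t\to0$. Telescoping over $t=h/2,h/4,\dots$ gives

$$\bar K_h*\nu=\bar K_h*\chi_h*\chi_h*\nu+\sum_t\bar K_h*(\chi_t-\chi_{2t})*(\chi_t+\chi_{2t})*\nu.$$

Since $\bar K$ is Lipschitz and compactly supported, $\int|\bar K_h*(\chi_t-\chi_{2t})|\le Ct/h$. Using (b) and $s>1$, we get

$$\|\bar K_h*\nu\|_{L_p(\Gamma)}\le Ch^{s-2}+C\sum_t(t/h)\,t^{s-2}=O(h^{s-2}).$$

This is (2.16), and Theorem 4 is proved. ∎
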